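# Round Trips in Replicated Parallel Systems: How Often from Overload to Underload and Back?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Poloczek and Ciucu observed that task replication can stabilize an overloaded parallel system, and that further replication can overload it again. We ask how many such round trips one system can make as the replication factor grows. Servers are FIFO, and redundant replicas are purged when the first one completes.

Suppose first that tasks are sent to disjoint blocks of servers, and that the replicas of a task are conditionally i.i.d. and share a fraction $\delta$ of their mean service time. Then some system makes $n$ round trips if and only if $\delta<\frac1{n(n+1)}$. If $\delta$ is unrestricted, but the utilization must pass $1\pm\varepsilon$ on each trip, the largest number of round trips among the factors up to $m$ is asymptotic to $\pi^{-2}L\ln(m/L)$, where $L=\ln(1/\varepsilon)\to\infty$ and $m/L\to\infty$. Suppose next that independent replicas are sent to randomly chosen servers (the redundancy-$d$ model), a case with no known general formula for the stability threshold. For any number $K$ of servers, we show that the thresholds for the factors $1,\dots,K$ can be put in any order by an arbitrarily small perturbation of the exponential distribution.

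## I. Introduction

Running a task on several servers and keeping the first result is a standard remedy against long latencies [1]. Its effect on stability is ambiguous. Each replica occupies a further server, but it also shortens the time for which all the replicas run. For independent exponential service times the two effects cancel exactly.

Poloczek and Ciucu [2] showed that the balance can tip twice. In their example, with four servers and Pareto service times, the system is overloaded without replication, stable with two replicas, and overloaded with four. They also noted that adding a sufficiently large common component to the replicas removes this behavior from the example.

This raises a question which, to our knowledge, has not been asked: *how many times can replication take one system from overload to underload and back, and how much correlation prevents it?* The answer matters when tuning a system. An operator who raises the replication factor and sees overload return would like to know whether larger factors can be ruled out.

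We give three answers.

1. For the block assignment of [2] and conditionally i.i.d. replicas, we determine the exact correlation threshold for $n$ round trips. It is $\frac1{n(n+1)}$, the end weight of the Gauss–Lobatto quadrature rule (Theorem 3). A degree of correlation $\delta$ thus permits fewer than $1/\sqrt\delta$ round trips, whatever the service time distribution and the number of servers.
2. In the same model, we count only the round trips which pass the critical utilization by a margin $\varepsilon$. We find their maximal number, including the leading constant, for small $\varepsilon$ and a large range of factors (Theorem 5).
3. For random assignment and independent replicas, we show that all $K!$ orderings of the stability thresholds occur (Theorem 6). The proof gives a first-order expansion of each threshold around the exponential distribution.

As applications, we find the correlation needed for the stabilizing factors to form an interval, and the mean server slowdown needed for $n$ round trips.

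Section II sets up the models and reviews earlier work. Section III gives an example and a basic inequality. Section IV proves the three theorems, Section V applies them, and Section VI concludes.

## II. Replication Models and Related Work

There are $K$ identical FIFO servers. Tasks arrive according to a stationary ergodic process of rate $\lambda>0$, and each is replicated to $k$ servers. When one replica completes, the others are purged at no cost. The service times of different tasks are i.i.d. and independent of the arrivals.

### A. Correlation Models

The replicas of a generic task have service times

$$x_j=y+z_j,\qquad j=1,2,\dots, \tag{1}$$

where $y,z_j\ge0$ and $0<\mathbb E[x_1]<\infty$. The $z_j$ are i.i.d. conditionally on a $\sigma$-field $\mathcal G$, which describes the task, and $y$ is $\mathcal G$-measurable. The *degree of correlation* is $\delta:=\mathbb E[y]/\mathbb E[x_1]$.

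Independent replicas are obtained with $y=0$. Eq. (1) also covers the *linear model* used in [2], following [3]:

$$x_j=\delta y_0+(1-\delta)y_j,\qquad y_0,y_1,\dots\ \text{i.i.d.} \tag{2}$$

The slowdown model of [4] is a further instance (see Section V-B).

### B. Task Assignment Policies

**Block assignment.** As in [2], the servers form $K/k$ disjoint blocks, which receive tasks in round-robin order. Each block acts as a single server with utilization

$$\rho(k)=\frac{\lambda}{K}\,k\,\mathbb E\Big[\min_{j\le k}x_j\Big]. \tag{3}$$

The factor $k$ is *underloaded* if $\rho(k)<1$ and *overloaded* otherwise. Since (3) depends on $\lambda$ and $K$ only through $\lambda/K$, we fix this ratio and take $K$ to be a common multiple of the factors being compared. Our upper bounds then hold in particular for the divisors of any fixed $K$.

**Random assignment.** Each task is sent to an independent, uniformly chosen set of $k$ servers, where $1\le k\le K$. This is the redundancy-$d$ model of [5], with $d=k$. Replicas now start at different times, so (3) does not apply. There is still a *capacity* $\lambda_k$, defined in Section IV-C, such that the system is stable for $\lambda<\lambda_k$ and unstable for $\lambda>\lambda_k$.

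### C. Dependence on the Replication Factor

Earlier results mostly concern monotone behavior. Koole and Righter [6] showed that full replication is optimal for new-worse-than-used service times. Joshi, Soljanin and Wornell [7] proved that (3) is monotone in $k$ for independent replicas with a log-concave or log-convex tail, and noted that an intermediate factor may be best otherwise. Raaijmakers and Borst [8] obtained comparisons of no replication and replication for heterogeneous servers. Expression (3) also governs a fluid model of replication with processor sharing [9].

Under random assignment, independent exponential replicas of rate $\mu$ give $\lambda_k=K\mu$ for every $k$ [5]. Finding $\lambda_k$ for general distributions is Open Problem 1 of the survey [10]. Stolyar [11] studies stability and many-server limits for a more general class of such systems. Mendelson [12] gives a lower bound on $\lambda_k$, and a simulated example in which $\lambda_k$ peaks at $k=2$.

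The examples of [2] and [12] have a single turning point. We know of no earlier bound on repeated reversals for general distributions, and of no earlier result on which orderings of the $\lambda_k$ are possible. The quantity we study is the following.

**Definition 1.** A system with block assignment makes *$n$ round trips* if there are factors $k_1<\dots<k_{2n+1}$ such that $k_j$ is overloaded for odd $j$ and underloaded for even $j$. The round trips have *margin* $\varepsilon$ if also $|\rho(k_j)-1|\ge\varepsilon$ for all $j$.

## III. Elementary Analytical Insights

### A. Two Round Trips with Sixteen Servers

Let $K=16$ and $\lambda=1.1$. Let the replicas be independent, with values $1$, $13$ and $7013$ taken with probabilities $0.3$, $0.699$ and $0.001$. Then

$$\mathbb E\Big[\min_{j\le k}x_j\Big]=1+12\cdot0.7^k+7000\cdot0.001^k,$$

and (3) gives:

| $k$ | 1 | 2 | 4 | 8 | 16 |
|---|---|---|---|---|---|
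| $\rho(k)$ | 1.128 | 0.947 | 1.067 | 0.930 | 1.144 |

Every doubling of $k$ reverses stability, with a margin above $5\%$. Two replicas suffice to remove the rare long stragglers, whereas about eight are needed for the frequent short ones.

### B. The Utilization as a Moment Sequence

Expected minima are moments of a positive measure (cf. [13]). In our setting, put $S(t)=\mathbb P(x_1>t\mid\mathcal G)$ and define a measure $\nu$ on $(0,1]$ by

$$\nu(B)=\frac\lambda K\,\mathbb E\int_0^\infty S(t)\,1_{\{S(t)\in B\}}\,dt .$$

We have $\mathbb E[\min_{j\le k}x_j]=\mathbb E\int_0^\infty S(t)^k\,dt$, and $S(t)=1$ for $t<y$. Therefore

$$\rho(k)=k\int u^{k-1}\,\nu(du),\qquad \nu((0,1])=\rho(1),\qquad \nu(\{1\})\ge\delta\rho(1). \tag{4}$$

Correlation thus appears as an atom at $u=1$. Lebesgue measure corresponds to critically loaded exponential replicas.

We use (4) to extend $\rho$ to complex $z$ with $\operatorname{Re}z\ge1$, and set

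$$\psi(z):=\frac{\rho(z)-1}{z}=\int u^{z-1}\,\nu(du)-\frac1z .$$

This function is continuous for $\operatorname{Re}z\ge1$ and analytic for $\operatorname{Re}z>1$. The next lemma says that a deep underload cannot be followed quickly by many reversals.

**Lemma 2.** *If $1\le a<s_1<\dots<s_i$ are real and $\rho(s_1)=\dots=\rho(s_i)=1$, then*

$$1-\rho(a)\le\prod_{j=1}^i\Big(1-\frac a{s_j}\Big).$$

*Proof.* Take the divided difference at $a,s_1,\dots,s_i$ and multiply it by $(-1)^i$. For the function $z\mapsto u^{z-1}$ the result is nonnegative, because $(-1)^i$ times its $i$-th derivative is nonnegative. For $1/z$ the result is $1/(as_1\cdots s_i)$. For $\psi$, which vanishes at the $s_j$, it is $\psi(a)/\prod_j(s_j-a)$. Hence

$$\frac{\psi(a)}{\prod_j(s_j-a)}\ge-\frac1{as_1\cdots s_i},$$

which is the claim. ∎

## IV. Theory

Subsections A and B treat block assignment, with service times of the form (1). Subsection C treats random assignment.

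### A. Block Assignment, Given Correlation

**Theorem 3.** *Let $n\ge1$.*

*(a) If a system with block assignment and degree of correlation $\delta$ makes $n$ round trips, then*

$$\delta<\frac1{n(n+1)} .$$

*(b) Conversely, let $0\le\delta<\frac1{n(n+1)}$, and let $K$ be a common multiple of $1,\dots,2n+1$. Then there are an arrival rate and a finitely supported distribution for the $y_j$ in the linear model (2) such that the factors $1,\dots,2n+1$ form $n$ round trips.*

We use two classical facts.

*Lobatto quadrature* [14]. Let $P_n$ be the Legendre polynomial shifted to $[0,1]$, and put $R=P_n'/P_n'(1)$. Then $R$ has degree $n-1$ and has $n-1$ simple zeros in $(0,1)$. There is a probability measure $\Lambda$, carried by these zeros and the two endpoints, which agrees with Lebesgue measure on polynomials of degree at most $2n-1$. Each endpoint has mass $\frac1{n(n+1)}$.

*Descartes' rule* [15]. A nonzero finite sum $\sum_jc_jv^{\gamma_j}$ with increasing real exponents has at most as many positive zeros, counted with multiplicity, as its coefficients have sign changes.

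**Lemma 4.** *Let $\kappa_2<\dots<\kappa_{2n}$ be real, with $\kappa_j\ge j$. There is a function $q(v)=\sum_{j=2}^{2n}b_jv^{\kappa_j}$ such that $q\ge0$ on $(0,\infty)$, $q(1)=1$, $(-1)^jb_j>0$ for all $j$, and*

$$\sum_{j=2}^{2n}\frac{b_j}{\kappa_j}\le\frac1{n(n+1)} .$$

*Proof.* Requiring a double zero at each zero of $R$ imposes $2n-2$ linear conditions on $2n-1$ coefficients, so there is a nonzero solution $q$. By Descartes' rule, these zeros are exactly double, there are no other positive zeros, and the coefficients are nonzero and alternate in sign. Normalize so that $q(1)=1$. Then $q\ge0$, so $b_{2n}>0$, and the signs are as stated.

The sum to be bounded equals $\int_0^1q(v)v^{-1}dv$. If $\kappa_j=j$ for all $j$, then $q(v)=v^2R(v)^2$, and the Lobatto rule gives

$$\int_0^1vR(v)^2\,dv=\frac1{n(n+1)} .$$

Now raise the exponents from $j$ to $\kappa_j$ one at a time, for $j=2n,2n-1,\dots,2$. They remain strictly increasing throughout. Consider a step with $\kappa_j>j$, and let $f=q_{\rm old}-q_{\rm new}$.

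The function $f$ involves $2n$ exponents, and its coefficient of $v^j$ has sign $(-1)^j$. It has $2n-1$ positive zeros, namely the double zeros and $v=1$. So it has no further zeros, and its coefficients alternate. Exactly $2n-j+1$ of its exponents exceed $j$, so its leading coefficient is negative. Thus $f<0$ on $(1,\infty)$, and $f\ge0$ on $(0,1]$. No step increases the integral. ∎

*Proof of Theorem 3(a).* Let $k_1<\dots<k_{2n+1}$ be as in Definition 1. After a slight increase of $\lambda$, we may assume that $\rho(k_j)>1$ for odd $j$, while still $\rho(k_j)<1$ for even $j$. Put $M=\rho(1)$. We first show that

$$Mk_i\ge i\qquad\text{for all } i. \tag{5}$$

This is clear if $M\ge1$. If $M<1$, set $k_0=1$, and choose $s_j\in(k_{j-1},k_j)$ with $\rho(s_j)=1$. The factors are integers, so $s_j<k_j\le k_i-i+j$ for $j\le i$. Lemma 2 with $a=1$ gives

$$1-M\le\prod_{j=1}^i\frac{k_i-i+j-1}{k_i-i+j}=1-\frac i{k_i},$$

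which is (5).

We may therefore apply Lemma 4 with $\kappa_j=Mk_j$. The function $\sum_jb_ju^{k_j-1}=q(u^{1/M})/u$ is nonnegative on $(0,1]$ and equals $1$ at $u=1$. Integrating it against $\nu$ and using (4),

$$\delta M\le\nu(\{1\})\le\sum_{j=2}^{2n}b_j\frac{\rho(k_j)}{k_j}<\sum_{j=2}^{2n}\frac{b_j}{k_j}=M\sum_{j=2}^{2n}\frac{b_j}{\kappa_j}\le\frac M{n(n+1)} .$$

The strict inequality holds because $b_j(\rho(k_j)-1)<0$ for every $j$. ∎

*Proof of Theorem 3(b).* The Lobatto rule gives $k\int u^{k-1}d\Lambda=1$ for $k\le2n$. For $k=2n+1$ this quantity exceeds $1$. Indeed, $u(1-u)R(u)^2$ has degree $2n$ and a negative leading coefficient, its $\Lambda$-integral is zero, and its Lebesgue integral is positive.

Choose a polynomial $p$ such that, for $k\le2n+1$, the number $k\int_0^1u^{k-1}p(u)\,du$ is $0$ for odd $k$ and $-1$ for even $k$. This is possible because the Gram matrix of the monomials is invertible. Take $\eta>0$ with $1+\eta p\ge0$ on $[0,1]$. Put $\alpha=\delta n(n+1)<1$, and define the probability measure

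$$\mu=\alpha\Lambda+(1-\alpha)(1+\eta p(u))\,du .$$

Then $\mu(\{1\})=\delta$. For $k\le 2n+1$, the number $k\int u^{k-1}d\mu$ is at least $1$ for odd $k$, and equals $1-(1-\alpha)\eta$ for even $k$. Fix $c$ strictly between these two values.

Write $\mu$ as its atom at $1$ plus $(1-\delta)\mu'$. Approximate the probability measure $\mu'$ weakly by one with finitely many atoms $u_l\in(0,1)$, of masses $p_l$. If the approximation is close enough, the $2n+1$ strict comparisons with $c$ persist.

With $U_0,U_1,\dots$ independent and uniform on $[0,1]$, let

$$y_j=\sum_l\frac{p_l}{u_l}\,1_{\{U_j\le u_l\}} .$$

This is a nonincreasing function of $U_j$, so $\mathbb E[\min_{1\le j\le k}y_j]=\sum_lp_lu_l^{k-1}$. In particular $\mathbb E[y_j]=1$. With $\lambda=K/c$, the linear model has

$$\rho(k)=\frac kc\Big(\delta+(1-\delta)\sum_lp_lu_l^{k-1}\Big).$$

For $k\le2n+1$, this exceeds $1$ for odd $k$ and is below $1$ for even $k$. ∎

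Bounding an atom by a quadrature weight is the idea behind the Chebyshev–Markov–Stieltjes inequalities [16]. Changing one exponent at a time is a standard comparison device for Müntz polynomials [15]. Here only one-sided information on the moments is available, at unknown positions, and the total mass $M$ may be arbitrarily small. Inequality (5) handles the last difficulty.

### B. Block Assignment, Given Margin

For $\delta=0$, Theorem 3 allows any number of round trips, but they may be very shallow. Let $N(m,\varepsilon)$ be the largest number of round trips with margin $\varepsilon$ that use only factors $k\le m$. The maximum is over all systems with block assignment and service times of the form (1).

**Theorem 5.** *Let $L=\ln(1/\varepsilon)$. If $L\to\infty$ and $m/L\to\infty$, then*

$$N(m,\varepsilon)=\Big(\frac1{\pi^2}+o(1)\Big)\,L\ln\frac mL .$$

*This asymptotic value is attained by independent replicas whose moment generating function is finite near zero.*

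*Proof. Lower bound.* Assume $L>1$, put $\omega=2L/\pi$, and define the increasing function

$$Q(s)=\int_0^s\big(1+L^{-1/2}\cos(\omega\ln t)\big)\,dt\le2s .$$

Let $x_j=Q(e_j)$, where the $e_j$ are independent unit exponentials, and let $\lambda=K$. Then

$$\rho(k)=k\int_0^\infty e^{-ks}Q'(s)\,ds=1+L^{-1/2}\operatorname{Re}\big(\Gamma(1+i\omega)k^{-i\omega}\big).$$

Moreover,

$$|\Gamma(1+i\omega)|^2=\frac{\pi\omega}{\sinh\pi\omega}\ge2\pi\omega e^{-\pi\omega}=4L\varepsilon^2 .$$

Thus $\rho-1$ is a sinusoid in $\ln k$ with amplitude at least $2\varepsilon$. It is alternately $\ge\varepsilon$ and $\le-\varepsilon$ on intervals of $\ln k$ which have length $\pi^2/(3L)$ and whose centers are $\pi^2/(2L)$ apart.

At least $2\pi^{-2}L\ln(m/L)-2$ of these intervals lie within $[\ln L,\ln m]$. Each corresponds to a range of $k$ longer than $1$, which contains an integer. Hence $N(m,\varepsilon)\ge\pi^{-2}L\ln(m/L)-3$.

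*Upper bound.* Let $\mathcal K=\{k_1,\dots,k_{2n+1}\}$ form $n$ round trips with margin $\varepsilon$. Between consecutive elements of $\mathcal K$ there is a zero of $\psi$. Fix $T>0$ and an underloaded $a\in\mathcal K$. We count the elements of $\mathcal K$ in the *window* $[a,(1+e^T)a]$.

If $i$ elements lie in $(a,2a]$, Lemma 2 gives $\varepsilon\le2^{-i}$. So $i\le L/\ln2$.

Let $a_1<\dots<a_p$ be the elements in $(2a,(1+e^T)a]$, and choose zeros $s_j\in(a_j,a_{j+1})$ of $\psi$. On the half-plane $\operatorname{Re}z>a$ we have $|\psi(z)|\le(\rho(a)+1)/a\le2/a$. Dividing out the zeros by means of the Schwarz lemma gives

$$\frac{\varepsilon}{(1+e^T)a}\le|\psi(a_i)|\le\frac2a\prod_{j=1}^{p-1}\frac{|a_i-s_j|}{a_i+s_j-2a} .$$

In the coordinate $\xi(z)=\ln(z/a-1)$, the $j$-th factor equals $\tanh(|\xi(a_i)-\xi(s_j)|/2)$. It increases if $s_j$ is replaced by whichever of $a_j,a_{j+1}$ is farther from $a_i$. Writing $\xi_i=\xi(a_i)\in(0,T]$ and $G(t)=\ln\coth(t/2)$, we obtain

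$$\sum_{j\ne i}G(|\xi_i-\xi_j|)\le L+T+2,\qquad i=1,\dots,p. \tag{6}$$

The function $G$ is convex and decreasing. For each $l$, the $p-l$ differences $\xi_{i+l}-\xi_i$ sum to at most $lT$. Averaging (6) over $i$ and applying Jensen's inequality therefore yields

$$p\,I_p(T)\le L+T+2,\qquad I_p(T):=\frac2p\sum_{l=1}^{p-1}\Big(1-\frac lp\Big)G\Big(\frac{lT}{p-l}\Big).$$

The $I_p(T)$ are Riemann sums of a monotone integrable function. As $p\to\infty$ they converge to

$$I(T)=2\int_0^1(1-v)\,G\Big(\frac{Tv}{1-v}\Big)dv=\frac2T\int_0^\infty\frac{G(t)}{(1+t/T)^3}\,dt .$$

So for fixed $T$ and $L\to\infty$, a window contains at most

$$(1+o(1))\,L\Big(\frac1{I(T)}+\frac1{\ln2}\Big)$$

elements, uniformly over $a$ and over all systems.

Discard the at most $L$ elements of $\mathcal K$ below $L$. Then repeatedly start a window at the smallest underloaded element not yet covered. The starting points lie in $[L,m]$ and grow by factors exceeding $e^T$, so there are at most $1+T^{-1}\ln(m/L)$ windows. At most one element is missed before each window, and at most one after the last. Hence

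$$\limsup\frac{2N(m,\varepsilon)}{L\ln(m/L)}\le\frac1{TI(T)}+\frac1{T\ln2} .$$

Finally, $G(t)=2\sum_{j\text{ odd}}e^{-jt}/j$ gives $\int_0^\infty G=\pi^2/4$. Thus $TI(T)\to\pi^2/2$ as $T\to\infty$, which completes the proof. ∎

The constant comes from the Green function of a half-plane, as it does in Zolotarev's problem on rational functions (see [17]). The lower bound uses a log-periodic perturbation of the kind familiar from Tauberian theory.

### C. Random Assignment, Independent Replicas

Under random assignment, a replica may start late or never start. One might expect this to smooth the dependence on $k$, leaving a single peak as in the simulation of [12]. We show that no restriction on the shape holds in general.

We first define the capacity. Suppose that all tasks are present at time $0$, and let $w_i$ be the time at which server $i$ is done with the tasks assigned so far. The next task, with server set $A$, changes $w$ to $w'$ as follows:

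$$C=\min_{i\in A}(w_i+x_i),\qquad \Delta_i=1_{\{i\in A\}}(C-w_i)^+,\qquad w_i'=w_i+\Delta_i . \tag{7}$$

Let $w(n)$ be the state after $n$ tasks, and set

$$\frac1{\lambda_k}:=\lim_{n\to\infty}\frac1n\,\mathbb E\Big[\max_iw_i(n)\Big].$$

The map (7) is monotone in $w$ and commutes with adding a constant to all coordinates. The limit therefore exists by subadditivity, and is the same for every integrable $w(0)$.

The system with arrivals follows (7) after each $w_i$ is replaced by its maximum with the arrival time. It is thus a monotone-separable network. For such networks, the saturation rule of Baccelli and Foss [18] states that the stationary workload is a.s. finite if $\lambda<\lambda_k$ and a.s. infinite if $\lambda>\lambda_k$.

**Theorem 6.** *Fix $K$ and $(v_1,\dots,v_K)\in\mathbb R^K$. There is a bounded continuous function $g$ such that, under random assignment, independent replicas with hazard rate $1+\eta g$ give*

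$$\lambda_k=K\big(1+\eta v_k+o(\eta)\big),\qquad k=1,\dots,K,\quad\eta\downarrow0 .$$

*Consequently, every strict ordering of $\lambda_1,\dots,\lambda_K$ occurs. Every subset of $\{1,\dots,K\}$ is the set of stable factors for some service time distribution and arrival rate.*

The idea is that the factor $k$ responds to the hazard rate at age $a$ with a weight that decays like $e^{-ka}$, so that different factors can be steered separately. To prove this we need to know how far apart the servers drift.

Put $D(w)=\max_iw_i-\min_iw_i$, and let $\hat w$ be $w$ shifted so that its maximum is $0$. Under (7), $\hat w$ is a Markov chain. The next lemma is a workload counterpart, at saturation, of the known product form for the queue [19], [20]. We prove it directly.

**Lemma 7.** *Let $2\le k\le K$, with unit exponential replicas. Then $\hat w$ has a unique stationary law $\Pi$, and $\mathbb E_\Pi[e^{\theta D}]<\infty$ for every $\theta<k-1$.*

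*Proof. An invariant measure.* Let $\zeta$ be a Poisson process of rate $K$ on $(-\infty,T]$, with points marked by independent uniform $k$-sets of servers. Let $w_i(\zeta)$ be the last point whose mark contains $i$. For $f\ge0$ vanishing outside $\{\max_iw_i\le T\}$, define

$$\mathcal M(f)=\mathbb E\Big[f(w(\zeta))\,e^{\sum_i(T-w_i(\zeta))}\Big].$$

Increasing $T$ to $T'$ does not change this value, because $(T,T']$ is empty with probability $e^{-K(T'-T)}$. So $\mathcal M$ defines a measure on $\mathbb R^K$.

Given $w$ and $A$, we have $\mathbb P(C>c)=\exp(-\sum_{i\in A}(c-w_i)^+)$. The density of $C$ at almost every $c$ is therefore

$$\#\{i:w_i'=c\}\;e^{-\sum_i(w_i'-w_i)} .$$

If $w=w(\zeta)$, then $w'$ is obtained by adding the marked point $(c,A)$ to $\zeta$.

The Mecke formula [21] states that $\mathbb E\sum_{x\in\zeta}h(x,\zeta)$ is the integral of $\mathbb E\,h(x,\zeta\cup\{x\})$ against the intensity measure. Let $P$ be the transition kernel of (7). Then

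$$\begin{aligned}
\mathcal M(Pf)&=\int_{-\infty}^T\mathbb E\Big[\#\{i:w_i'=c\}\,f(w')\,e^{\sum_i(T-w_i')}\Big]dc\\
&=\frac1K\,\mathbb E\Big[f(w(\zeta))\,e^{\sum_i(T-w_i(\zeta))}\sum_{(c,A)\in\zeta}\#\{i:w_i(\zeta)=c\}\Big]=\mathcal M(f).
\end{aligned}$$

The last step holds because each of the $K$ servers has exactly one last point.

*Its shape.* Conditioning on the last point $t=\max_iw_i$ shows that $\mathcal M=K\,dt\otimes\tilde\Pi$, where $\tilde\Pi$ is the law of $\hat w(\zeta)$ weighted by $e^{-\sum_i\hat w_i}$. Since $P$ commutes with shifts, $\tilde\Pi$ is invariant for $\hat w$.

Scan $\zeta$ backwards from $t$, recording the set of servers met so far. While this set has size $u$, where $k\le u<K$, it grows at rate $K(1-p_u)$, with $p_u=\binom uk/\binom Kk$. A holding time $\tau$ at size $u$ contributes the factor $e^{(K-u)\tau}$ to the weight. Thus, for each of the finitely many possible sequences of sets, the holding times have $\tilde\Pi$-density proportional to $\prod_ue^{-(u-Kp_u)\tau_u}$. Now

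$$Kp_u=(u-k+1)\,\frac{\binom u{k-1}}{\binom{K-1}{k-1}}\le u-k+1 ,$$

so every rate $u-Kp_u$ is at least $k-1>0$. Hence $\tilde\Pi$ is finite and normalizes to a stationary law $\Pi$. Since $D$ is the sum of the holding times, the moment bound follows.

*Uniqueness.* Fix $k$-sets $A_1,\dots,A_l$ covering all servers. From any $\hat w$, these are the next sets drawn with positive probability. The completion times then have a positive joint density on $\{0<C_1<\dots<C_l\}$. On this event the resulting state is a function of $(C_1,\dots,C_l)$ alone. The chain is therefore $\varphi$-irreducible, and such a chain has at most one stationary law [22]. ∎

For unit exponential replicas, define $\pi_1(a)=e^{-a}$ and

$$\pi_k(a)=\sum_{i=1}^K\mathbb P_\Pi(\Delta_i>a),\qquad 2\le k\le K,\quad a\ge0 .$$

This is the mean number of replicas of a task that run for longer than $a$.

**Lemma 8.** *Let $g$ be bounded and measurable, and let the replicas be independent with hazard rate $1+\eta g$. For fixed $1\le k\le K$, as $\eta\downarrow0$,*

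$$\lambda_k=K\Big(1+\eta\int_0^\infty g(a)\pi_k(a)\,da+o(\eta)\Big).$$

*Proof.* We may assume $|g|\le1$ and $0\le\eta\le\frac12$. Put $H_\eta(a)=a+\eta\int_0^ag$. Given $w$ and $A$, the cumulative hazard of $C$ at $c$ is $\sum_{i\in A}H_\eta((c-w_i)^+)$. Hence $\sum_iH_\eta(\Delta_i)$ is a unit exponential variable. Taking means,

$$\mathbb E_w\sum_i\Delta_i=1-\eta F_\eta(w),\qquad F_\eta(w):=\mathbb E_w\sum_i\int_0^{\Delta_i}g(a)\,da . \tag{8}$$

Realize the service times as $x_i=H_\eta^{-1}(e_i)\le2e_i$, with unit exponentials $e_i$. Dominated convergence shows that $F_\eta(w)$ is bounded and jointly continuous in $(\eta,w)$. The same holds for $\mathbb E_w[f(\hat w')]$ whenever $f$ is bounded and continuous.

For $k=1$, the left side of (8) is $\mathbb E[x_1]=K/\lambda_1$, and the lemma follows. Now let $k\ge2$.

*A drift bound.* As in [12, Prop. III.4], $w_i\le w_j$ implies $\mathbb E_w\Delta_i\ge\mathbb E_w\Delta_j$. To see this, consider the two cases that contribute.

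- If $A$ contains $i$ but not $j$, then $\Delta_i=\min\{x_i,(C'-w_i)^+\}$, where $C'$ is the earliest finishing time of the other replicas. Exchanging $i$ for $j$ gives an equally likely set, and a mean of $\Delta_j$ that is no larger.
- If $A$ contains both, then $\Delta_i\ge\Delta_j$. When $w_i$ is the smallest coordinate and $w_j$ the largest, we even have $\Delta_i-\Delta_j\ge\min\{D,\min_{l\in A}x_l\}$.

Since the hazard rate is at most $3/2$, the extreme pair satisfies

$$\mathbb E_w[\Delta_i-\Delta_j]\ge\frac{k(k-1)}{K(K-1)}\,e^{-3k/2}\min\{D,1\}.$$

Let $\Phi(w)=\sum_{i<j}(w_i-w_j)^2$. When the squares in $\Phi(w')$ are expanded, every cross term has nonpositive mean, and $\mathbb E_w\Delta_i^2\le8$. Keeping the cross term of the extreme pair gives

$$\mathbb E_w\Phi(w')-\Phi(w)\le-c_1D(w)+c_2,$$

with constants $c_1,c_2>0$ independent of $\eta$.

*Passing to the limit.* Starting from $w=0$, the time averages of $\mathbb E[D]$ are thus at most $c_2/c_1$. The sublevel sets of $D$ are compact in the state space of $\hat w$, and the chain is Feller. A weak limit point of the time-averaged laws is therefore a stationary law $\Pi_\eta$, with $\mathbb E_{\Pi_\eta}[D]\le c_2/c_1$.

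Start the chain from $\Pi_\eta$. Since $|K\max_iw_i-\sum_iw_i|\le KD$, Eq. (8) yields

$$\frac K{\lambda_k}=1-\eta\,\mathbb E_{\Pi_\eta}[F_\eta].$$

The family $(\Pi_\eta)$ is tight. By joint continuity, each of its limit points as $\eta\downarrow0$ is stationary for $\eta=0$, and so equals $\Pi$ by Lemma 7. Hence $\mathbb E_{\Pi_\eta}[F_\eta]\to\mathbb E_\Pi[F_0]=\int g\pi_k$. ∎

*Proof of Theorem 6.* For unit exponential replicas, $k\ge2$ and $i\in A$,

$$\mathbb P_w(\Delta_i>a\mid A)=\exp\Big(-\sum_{j\in A}(w_i+a-w_j)^+\Big).$$

For the server $i\in A$ with the smallest $w_i$, this is at least $e^{-ka}$. For every $i\in A$, it is at most $e^{-a-(k-1)(a-D)^+}$. So for $0\le\theta<k-1$,

$$e^{-ka}\le\pi_k(a)\le k\,\mathbb E_\Pi[e^{\theta D}]\,e^{-(1+\theta)a} .$$

By Lemma 7, and trivially for $k=1$, it follows that

$$\lim_{a\to\infty}\frac{-\ln\pi_k(a)}a=k .$$

The bounded continuous functions $\pi_1,\dots,\pi_K$ have distinct decay rates, so they are linearly independent. Their Gram matrix in $L^2(0,\infty)$ is therefore invertible. Some linear combination $g$ of them then satisfies $\int g\pi_k=v_k$ for all $k$, and Lemma 8 gives the expansion.

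For a prescribed ordering, choose distinct $v_k$ in that order and take $\eta$ small. For a prescribed set of stable factors, take $v_k=1$ on the set, $v_k=-1$ off it, and $\lambda=K$. ∎

As an illustration, let $K=3$. For $k=2$, the proof of Lemma 7 shows that two servers are level and the third lags by a unit exponential time. This gives

$$\pi_1(a)=e^{-a},\qquad\pi_2(a)=\tfrac13(5+2a)e^{-2a},\qquad\pi_3(a)=3e^{-3a}.$$

The choice $g(a)=3-16e^{-a}+15e^{-2a}$ yields $(v_1,v_2,v_3)=(0,-\frac{43}{216},0)$. For small $\eta$, two replicas then have a strictly smaller capacity than either one or three.

## V. Applications

Both applications concern block assignment.

### A. Searching for a Stabilizing Factor

Theorem 3 turns the remark of [2] on sufficiently correlated replicas into thresholds that hold for every distribution.

**Corollary 9.** *Let the service times have the form (1).*

*(i) If $\delta\ge\frac12$, then $\rho(k)$ is nondecreasing in the integer $k$.*

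*(ii) If $\delta\ge\frac16$ and $\rho(1)\ge1$, the underloaded factors form a possibly empty interval of integers.*

*Neither constant can be lowered, even in the linear model.*

*Proof.* By (4), $\rho(k)\ge k\delta\rho(1)$, so all large factors are overloaded. If $\rho(k+1)<\rho(k)$, then rescaling $\lambda$ so that $\rho(k)=1$ produces a round trip. In (ii), two underloaded factors separated by an overloaded one produce two round trips. Both conclusions contradict Theorem 3(a). Sharpness follows from Theorem 3(b). ∎

For an overloaded system with $\delta\ge\frac16$, an upward search through the factors can thus stop as soon as overload returns. For any smaller $\delta$, this rule can miss stable factors.

### B. Server Slowdowns vs. Round Trips

In the model of [4], a task has a size $X$ and its replicas take $x_j=XS_j$. The slowdowns $S_j\ge1$ are i.i.d. and independent of $X$.

**Corollary 10.** *Fix a distribution of $X$ with finite positive mean, and let $\sigma\ge1$. Some system with mean slowdown $\sigma$ makes $n$ round trips if and only if $\sigma>n(n+1)$.*

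*Proof.* The model has the form (1) with $y=X$ and $\delta=1/\sigma$, so Theorem 3(a) gives necessity. Conversely, take the variables $y_j$ from the proof of Theorem 3(b) for $\delta=1/\sigma$, and put $S_j=1+(\sigma-1)y_j$. The utilizations are then a constant multiple of those constructed there, and the constant can be absorbed into $\lambda$. ∎

One, two and three round trips therefore require mean slowdowns above $2$, $6$ and $12$. The Pareto distribution in the example of [2] has minimum $1$ and mean $11$. Independent replicas with values at least $1$ and the same mean can make two round trips, but never three.

## VI. Conclusions

Replication can reverse the stability of a parallel system any number of times. Under block assignment with conditionally i.i.d. replicas, we have determined exactly how correlation limits this number, and asymptotically how a required margin limits it. Under random assignment with independent replicas, we have shown that the capacities can be in any order, even for nearly exponential service times.

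The last result is perturbative. It gives no lower bound on the gaps between the capacities, and no formula for distributions far from exponential. Whether the limits of Theorems 3 and 5 have counterparts under random assignment remains open.

## References

[1] J. Dean and L. A. Barroso. The tail at scale. *Commun. ACM*, 56(2), 2013.

[2] F. Poloczek and F. Ciucu. Contrasting effects of replication in parallel systems: From overload to underload and back. arXiv:1602.07978, 2016.

[3] G. Joshi, Y. Liu, and E. Soljanin. On the delay-storage trade-off in content download from coded distributed storage systems. *IEEE J. Sel. Areas Commun.*, 32(5), 2014.

[4] K. Gardner, M. Harchol-Balter, A. Scheller-Wolf, and B. Van Houdt. A better model for job redundancy: Decoupling server slowdown and job size. *IEEE/ACM Trans. Netw.*, 25(6), 2017.

[5] K. Gardner, M. Harchol-Balter, A. Scheller-Wolf, M. Velednitsky, and S. Zbarsky. Redundancy-d: The power of d choices for redundancy. *Oper. Res.*, 65(4), 2017.

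[6] G. Koole and R. Righter. Resource allocation in grid computing. *J. Scheduling*, 11, 2008.

[7] G. Joshi, E. Soljanin, and G. Wornell. Efficient redundancy techniques for latency reduction in cloud systems. arXiv:1508.03599.

[8] Y. Raaijmakers and S. Borst. Achievable stability in redundancy systems. arXiv:2008.03478.

[9] Y. Raaijmakers, S. Borst, and O. Boxma. Stability of redundancy systems with processor sharing. arXiv:1912.00681.

[10] E. Anton, U. Ayesta, M. Jonckheere, and I. M. Verloop. A survey of stability results for redundancy systems. arXiv:2103.10942.

[11] A. Stolyar. Parallel server systems with cancel-on-completion redundancy. arXiv:2105.14143.

[12] G. Mendelson. A lower bound on the stability region of Redundancy-d with FIFO service discipline. arXiv:2004.14793.

[13] J. B. Kadane. A moment problem for order statistics. *Ann. Math. Statist.*, 42, 1971.

[14] P. J. Davis and P. Rabinowitz. *Methods of Numerical Integration*. Academic Press, 2nd edition, 1984.

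[15] P. Borwein and T. Erdélyi. *Polynomials and Polynomial Inequalities*. Springer, 1995.

[16] S. Karlin and W. J. Studden. *Tchebycheff Systems*. Interscience, 1966.

[17] B. Beckermann and A. Townsend. On the singular values of matrices with displacement structure. *SIAM J. Matrix Anal. Appl.*, 38(4), 2017.

[18] F. Baccelli and S. Foss. On the saturation rule for the stability of queues. *J. Appl. Probab.*, 32(2), 1995.

[19] K. Gardner, S. Zbarsky, S. Doroudi, M. Harchol-Balter, E. Hyytiä, and A. Scheller-Wolf. Reducing latency via redundant requests: Exact analysis. In *ACM SIGMETRICS*, 2015.

[20] T. Bonald and C. Comte. Balanced fair resource sharing in computer clusters. *Perform. Eval.*, 116, 2017.

[21] G. Last and M. Penrose. *Lectures on the Poisson Process*. Cambridge University Press, 2017.

[22] S. Meyn and R. L. Tweedie. *Markov Chains and Stochastic Stability*. Cambridge University Press, 2nd edition, 2009.
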